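# The Number of Subgradient Rounds for Sparse Nonsmooth Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin [13] analyzed a path following method for convex programs with $m$ constraints given by values and subgradients. Their iteration bound carries a factor $\sqrt m$ and a second factor that can be exponentially large. We study programs over a given polytope in which each of $m$ Lipschitz concave constraints depends on a fixed number $d$ of affine forms. A round is one oracle call for each constraint, and other computation is not counted. For $d\ge2$ we show that an $\epsilon$-optimal solution can be found in $O(m^{(d-2)/(2d-2)}\ln^5(2m/\epsilon))$ rounds. For $d\ge3$, $\eta>0$ and large $m$ we show that $m^{(d-2)/(2d)-\eta}$ rounds are necessary at $\epsilon=1/m$, even for randomized algorithms and polytopes of polynomial size. Thus the factor $\sqrt m$ can be improved polynomially for every fixed $d$, but no exponent below $1/2$ works for all $d$.

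**Key Words:** Convex Programming, Non-smooth Optimization, Sparsity, Oracle Complexity

## 1. Introduction

This paper is concerned with the sparse nonsmooth convex program

$$(SCP)\begin{cases}\textit{maximize} & c_0(x)\\ \textit{subject to} & c_i(A_ix)\ge0,\ i=1,\ldots,m,\\ & x\in\Omega,\end{cases}$$

under the following assumptions.

**A1** The polytope $\Omega\subset\mathbb R^n$, the linear function $c_0$ and the affine maps $A_i:\mathbb R^n\to\mathbb R^d$ are given. On $\Omega$ we have $|c_0(x)|\le1$ and $\|A_ix\|_\infty\le1$. The program is feasible, with optimal value $z^*$.

**A2** Each $c_i:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz in the Euclidean norm. It is known only through an oracle that, at any $y\in\mathbb R^d$, returns $c_i(y)$ and an arbitrary element of $\partial c_i(y)$.

The dimension $d$ is fixed, and constants in $O(\cdot)$ may depend on it. For $0<\epsilon<1$, a point $x\in\Omega$ is *$\epsilon$-optimal* if $c_0(x)\ge z^*-\epsilon$ and $c_i(A_ix)\ge-\epsilon$ for all $i$. A *round* is one call to each of the $m$ oracles, made simultaneously. We count rounds only.

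The factor $\sqrt m$ has been the benchmark for constrained convex optimization since Renegar's path following method [18] and its extension by Nesterov and Nemirovskii [16]. Mehrotra and Ozevin [13] sought such a method that uses only one value and one subgradient of each constraint per iteration. Under a curvature assumption they obtained $O(\rho^{-3}\sqrt m\,|\ln\epsilon|)$ iterations, where $\rho^{-3}$ can be exponentially large. One of their motives was that such a method should profit from sparsity more than cutting plane methods do. This raises the question of how many iterations a sparse nonsmooth program really requires.

For separable problems, Hochbaum and Shanthikumar [9] and Chubanov [4] gave reductions to linear programming. For sums of functions of a few variables each, Dong, Jiang, Lee, Padmanabhan and Ye [6] showed that $O(m\ln(m/\epsilon))$ oracle calls suffice in total; see also [8]. Their calls are made one after another. They also note that path following with universal barriers takes $\tilde O(\sqrt m)$ iterations, each of which samples every constraint. We know of no earlier bound below $\sqrt m$ rounds for general nonseparable constraints. The lower bounds for parallel convex optimization of Nemirovski [14] and Bubeck et al. [3] hide information in a function of many variables, so they do not apply when $d$ is fixed.

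We prove that the number of rounds is at most $O(m^{(d-2)/(2d-2)}\ln^5(2m/\epsilon))$ for $d\ge2$ (Theorem 4.2). For $d\ge3$ and $\epsilon=1/m$ it is at least $m^{(d-2)/(2d)-o(1)}$ (Theorem 5.1). Let $\alpha_d$ be the infimum of the exponents $\alpha$ for which $O(m^\alpha)$ rounds, times a power of $\ln(2m/\epsilon)$, always suffice. Then

$$\frac12-\frac1d\ \le\ \alpha_d\ \le\ \frac12-\frac1{2d-2}\qquad(d\ge2).\tag{1.1}$$

Constraints in two variables therefore need only polylogarithmically many rounds, however they are coupled. Constraints in three variables already need polynomially many, with $1/6\le\alpha_3\le1/4$. As $d$ grows, the exponent $1/2$ of path following becomes optimal among all algorithms. Here $m$ counts the nonlinear constraints; the hard programs also have polynomially many known linear constraints.

Several ingredients come from earlier work. Inner and outer approximations of each constraint are used in [6], and our set $Z$ below is a level set in the spirit of [12]. Our potential resembles the $\ell_1$ bound between central points that is familiar in linear programming; see [10]. Lemma 3.3 is an oracle version of Dudley's approximation theorem [7]. The lower bound encodes pointer chasing [17], which was applied to low dimensional linear programs in [1], and it uses Reed–Solomon codes and parity secret sharing. What is new is the telescoping inequality of Lemma 4.1, and the hierarchy of Section 5, which keeps errors from accumulating along a long chain of pointers.

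Section 2 states the algorithm for a conic problem. Section 3 contains the lemmas on which it rests, and Section 4 analyzes it and applies it to $(SCP)$. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Basics

Let $d\ge2$. We will reduce $(SCP)$ to a short sequence of problems of the form

$$(CP)\qquad \text{maximize } f(x)\ \text{ subject to }\ x\in\Theta,\ \ X_j(x)\in K_j,\ j=1,\ldots,M.$$

Write $K^*=\{S:\langle X,S\rangle\ge0\ \text{for all }X\in K\}$ for the dual of a cone $K$. For $(CP)$ we assume the following.

**A3** The compact convex set $\Theta$, the continuous concave function $f$, the affine maps $X_j$ into $\mathbb R^d$ and a number $\Gamma\ge1$ are given. On $\Theta$ we have $|f|\le\Gamma$ and $\|X_j\|\le\Gamma$. The problem is feasible, with optimal value $f^*$.

**A4** Each $K_j\subset\mathbb R^d$ is a closed convex cone. Its oracle either accepts a point $X\in K_j$, or returns $s\in K_j^*$ with $\langle s,X\rangle<0$. We are given pointed, full dimensional polyhedral cones $Q_j\subset K_j\subset P_j$. We are also given a lower pair for them, as defined below, whose two vectors have norm at most $\Gamma$.

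Accepted points are added to the generators of $Q_j$, and returned vectors to the inequalities of $P_j$. Thus $Q_j$ grows and $P_j$ shrinks.

Drop the index $j$, and let $p\in P^*$ and $q\in Q$. We call $(p,q)$ a *lower pair* if

$$\langle X,S\rangle\ge-\langle p,X\rangle\langle q,S\rangle\quad\text{for all }X\in P,\ S\in Q^*.\tag{2.1}$$

We call it a *two-sided pair* if

$$|\langle X,S\rangle|\le\langle p,X\rangle\langle q,S\rangle\quad\text{for all }X\in P,\ S\in Q^*.\tag{2.2}$$

Equivalently, $\langle p,X\rangle q+X\in Q$, respectively $\langle p,X\rangle q\pm X\in Q$, for all $X\in P$. Both properties persist when $P$ shrinks and $Q$ grows. The pairs of each kind form a convex set, because $\{(a,b)\ge0:ab\ge\tau\}$ is convex for every $\tau$.

Put $\Lambda=3\Gamma/\epsilon$. For $S=(S_1,\ldots,S_M)$ let

$$G(S)=\max_{x\in\Theta}\Big[f(x)+\sum_j\langle X_j(x),S_j\rangle\Big].$$

The algorithm works to empty the compact convex set

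$$Z=\{(x,S): x\in\Theta,\ X_j(x)\in P_j,\ S_j\in Q_j^*,\ \|S_j\|\le\Lambda,\ G(S)\le f(x)-\epsilon\},$$

which can only shrink. A *system* $L$ consists of one pair $L_j=(p_j,q_j)$ for each $j$. It is lower, or two-sided, if all its pairs are. Its value at $z=(x,S)\in Z$ is

$$L(z)=\sum_j\big[\langle p_j,X_j(x)\rangle+\langle q_j,S_j\rangle\big]\ge0.$$

This value is linear in $L$ and affine in $z$.

### 2.1 The Algorithm

Set

$$\gamma=2(1+\sqrt d),\qquad \delta=M^{-1/(d-1)},\qquad T=\lceil4\gamma\sqrt{\delta M}\,\rceil.$$

To *refine* a two-sided system $E$ by a factor $\sigma\le1$ is to make the oracle calls of Lemma 3.3, for all $j$ in parallel. After these calls $\sigma E$ is a lower system.

**Algorithm.**

*Initialization:* Let $L$ be the lower system of A4.

DO UNTIL $Z=\emptyset$ (tested after every refinement)

1. For $t=1,\ldots,T$, find numbers $\theta_j\in[0,1]$ and two-sided systems $E'$ and $E^t$ such that the system $L^+_j=(1-\theta_j)L_j+\theta_jE_j'/\gamma$ satisfies
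$$L^+(z)+\frac{E^t(z)}{2\gamma\sqrt M}\le L(z)\quad\text{for all }z\in Z.\tag{2.3}$$
Then refine $E'$ by the factor $1/\gamma$ and set $L\leftarrow L^+$.
2. Let $\bar E=(E^1+\cdots+E^T)/T$. Refine $\bar E$ by the factor $\sqrt\delta$ and set $L\leftarrow\sqrt\delta\,\bar E$.

LOOP

*Output:* a maximizer over $\Theta$ of $f(x)-\Lambda\sum_j\operatorname{dist}(X_j(x),Q_j)$.

Each step in part 1 costs $O(1)$ rounds, and the systems $E^t$ are only recorded. Their average tells us where a fine approximation of each cone is worth its cost. Part 2 builds that approximation once.

## 3. Building Blocks for Convergence Analysis

We use four standard facts.

**F1** (Ellipsoid method [15].) In fixed dimension, let $D$ be a convex set with a separation oracle. Suppose that $D$ lies in a known ball of radius $O(1)$ and contains a ball of radius $\theta\le1/2$. Given a convex 1-Lipschitz function with a subgradient oracle, the method makes $O(\ln(1/\theta))$ queries, and its best accepted point minimizes the function over $D$ to within $\theta$.

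**F2** (John [11].) A convex body in $\mathbb R^k$ that is symmetric about the origin lies, in suitable linear coordinates, between the balls of radii $1$ and $\sqrt k$.

**F3** (Minkowski and Radon; see [2].) If $y$ is the centroid of a convex body $C\subset\mathbb R^k$, then $y-(C-y)/k\subset C$.

**F4** (Sion [19].) For a continuous convex-concave function on a product of two convex sets, one of them compact, the infimum and the supremum may be interchanged.

**Lemma 3.1** *(a) Every $z=(x,S)\in Z$ satisfies $\sum_j\langle X_j(x),S_j\rangle\le-\epsilon$.*

*(b) Let $L$ be a lower system and $z\in Z$, and let $u_j$ be the $j$th term of $L(z)$. Then $L(z)\ge\|u\|_2\ge2\sqrt\epsilon$.*

*(c) If $Z=\emptyset$, then the output $x$ satisfies $f(x)\ge f^*-\epsilon$ and $\sum_j\operatorname{dist}(X_j(x),Q_j)\le\epsilon$.*

**Proof.** Part (a) follows from $f(x)+\sum_j\langle X_j(x),S_j\rangle\le G(S)\le f(x)-\epsilon$.

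For (b), put $a_j=\langle p_j,X_j(x)\rangle\ge0$ and $b_j=\langle q_j,S_j\rangle\ge0$. By (a) and (2.1),

$$\epsilon\le\sum_ja_jb_j\le\|u\|_2^2/4.\tag{3.1}$$

For (c), note that an optimal $x^*$ has $X_j(x^*)\in P_j$. Since $Z$ is empty, $G(S)>f^*-\epsilon$ whenever $S_j\in Q_j^*$ and $\|S_j\|\le\Lambda$ for all $j$. The minimum of $\langle X,S_j\rangle$ over such $S_j$ is $-\Lambda\operatorname{dist}(X,Q_j)$. By F4 the output therefore satisfies

$$f(x)-\Lambda\sum_j\operatorname{dist}(X_j(x),Q_j)\ge f^*-\epsilon.$$

Both claims follow, since $f(x)-f^*+\epsilon\le3\Gamma$. ■

The next two lemmas concern a single cone. The first passes from a lower pair to a two-sided pair and needs no oracle calls. The second passes back and gains a factor.

**Lemma 3.2** *Let $(p,q)$ be a lower pair, $X\in P$ and $S\in Q^*$. Put $a=\langle p,X\rangle$ and $b=\langle q,S\rangle$, and let $\mu>\langle X,S\rangle+ab$. Then there is a two-sided pair $(p',q')$ with*

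$$\langle p',X\rangle+\langle q',S\rangle\le a+b+2\sqrt{d\mu}.$$

**Proof.** By (2.1), $S+bp\in P^*$ and $\mu>0$. Let $\hat S=S+bp+e$, where $e\in\operatorname{int}P^*$ is so small that $\langle\hat S,X\rangle\le\mu$. The section $\{X'\in P:\langle\hat S,X'\rangle=1\}$ is a convex body of dimension $d-1$. Let $y$ be its centroid. By F3,

$$Y:=d\langle\hat S,X'\rangle y-X'\in P\quad\text{for every }X'\in P.$$

For $S'\in Q^*$, (2.1) gives

$$\langle Y,S'\rangle\ge-\langle p,Y\rangle\langle q,S'\rangle\ge-d\langle\hat S,X'\rangle\langle p,y\rangle\langle q,S'\rangle.$$

With $\hat q=y+\langle p,y\rangle q\in Q$, this reads

$$\langle X',S'\rangle\le d\langle\hat S,X'\rangle\langle\hat q,S'\rangle.\tag{3.2}$$

Moreover $\langle\hat q,S\rangle=\langle y,S+bp\rangle\le1$. Take

$$p'=p+\sqrt{d/\mu}\,\hat S,\qquad q'=q+\sqrt{d\mu}\,\hat q.$$

The product $\langle p',X'\rangle\langle q',S'\rangle$ dominates both $\langle p,X'\rangle\langle q,S'\rangle$ and the right side of (3.2). So the pair is two-sided, and its value at $(X,S)$ is as claimed. ■

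**Lemma 3.3** *Let $(p,q)$ be a two-sided pair and $0<\delta\le1$. After $O(\delta^{-(d-2)/2}\ln(2/\delta))$ oracle calls, $(\sqrt\delta\,p,\sqrt\delta\,q)$ is a lower pair for the updated cones $P'$ and $Q'$.*

**Proof.** If $X\in P$ and $\langle p,X\rangle=0$, then $\pm X\in Q$, so $X=0$. Hence $D_0=\{X\in P:\langle p,X\rangle=1\}$ is a polytope of dimension $d-1$. Since $q\pm D_0\subset Q$, we have $q+(D_0-D_0)/2\subset Q$.

Apply F2 to $(D_0-D_0)/2$. This gives Euclidean coordinates in the hyperplane of $D_0$, and we place their origin in $D_0$. In these coordinates $D_0$ lies in the ball of radius $2\sqrt d$, and

$$q+h\in Q\quad\text{for every direction $h$ of the hyperplane with }\|h\|\le1.\tag{3.3}$$

Let $\theta=\delta/5$ and $R=2\sqrt d+1$. In the hyperplane define

$$D=\{X:\|X\|\le R,\ X+\theta q\in K\}.$$

By (3.3), $D$ contains the ball of radius $\theta$ about any point of the nonempty set $K\cap D_0$. The oracle of $K$ provides a separation oracle for $D$.

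Choose a $\sqrt\theta$-net of $O(\theta^{-(d-2)/2})$ points on the sphere of radius $3R$. For each net point $w$, use F1 to minimize $\|X-w\|$ over $D$. Let $D^{in}$ be the convex hull of all accepted points, and let

$$D^{out}=\{X:\|X\|\le R,\ X+\theta q\in P'\}.$$

Every answer received is also a valid answer for $D^{out}\supset D$. So the guarantee of F1 holds for $D^{out}$ as well. The nonnegative function

$$\psi(w)=\operatorname{dist}(w,D^{in})-\operatorname{dist}(w,D^{out})$$

is therefore at most $\theta$ at each net point.

On $\{\|w\|\ge2R\}$ both distances are at least $R\ge1$, so each has a 1-Lipschitz gradient there. For a net point $w$ and $\|h\|\le\sqrt\theta$ it follows that

$$\psi(w+h)\le\psi(w+h)+\psi(w-h)\le2\psi(w)+2\|h\|^2\le4\theta.$$

Thus $\psi\le4\theta$ on the whole sphere.

Let $X\in D^{out}\setminus D^{in}$, and let $X^{in}$ be its projection on $D^{in}$. Extend the ray from $X^{in}$ through $X$ until it meets the sphere at $w$. Then

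$$\operatorname{dist}(w,D^{in})=\|w-X\|+\|X-X^{in}\|\ge\operatorname{dist}(w,D^{out})+\|X-X^{in}\|.$$

Hence every point of $D^{out}$ is within $4\theta$ of $D^{in}$.

Finally let $X\in P'$ with $\langle p,X\rangle=1$. Then $X\in D^{out}$, because $q\in K\subset P'$. Write $X=X^{in}+h$ with $X^{in}\in D^{in}$ and $\|h\|\le4\theta$. By (3.3),

$$X+\delta q=(X^{in}+\theta q)+(4\theta q+h)\in Q'.$$

By homogeneity this is the required property. ■

## 4. Analysis of the Algorithm

**Lemma 4.1** *If $L$ is a lower system and $Z\ne\emptyset$, then (2.3) has a solution.*

**Proof.** First fix one point $z=(x,S)\in Z$, and let $a_j,b_j,u_j$ be as in Lemma 3.1. Apply Lemma 3.2 to each cone with

$$\mu_j=\langle X_j(x),S_j\rangle+a_jb_j+\epsilon/M.$$

By Lemma 3.1(a) and (3.1), $\sum_j\mu_j\le\|u\|_2^2/4$. We obtain a two-sided system $E$ whose terms $v_j$ at $z$ satisfy

$$\|v\|_2\le\|u\|_2+2\sqrt d\,\Big(\sum_j\mu_j\Big)^{1/2}\le\frac\gamma2\|u\|_2.$$

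Take $E'=E^t=E$. Let $\theta_j=1$ if $v_j/\gamma<u_j$, and $\theta_j=0$ otherwise. Since $0\le u\le(u-v/\gamma)_++v/\gamma$ componentwise,

$$L(z)-L^+(z)=\|(u-v/\gamma)_+\|_1\ge\|(u-v/\gamma)_+\|_2\ge\|u\|_2/2.$$

Also $E(z)=\|v\|_1\le\gamma\sqrt M\|u\|_2/2$. Therefore

$$L^+(z)+\frac{E^t(z)}{2\gamma\sqrt M}-L(z)\le-\frac{\|u\|_2}4\le-\frac{\sqrt\epsilon}2.\tag{4.1}$$

It remains to make one choice serve all $z$. The admissible $(L^+,E^t)$ form a convex set, because the two-sided pairs do. The left side of (4.1) is affine in $(L^+,E^t)$ and affine in $z$, and $Z$ is compact and convex. By F4, some admissible choice makes it negative on all of $Z$. ■

**Theorem 4.1** *Under A3 and A4 the algorithm is well defined and stops after*

$$O\big(M^{(d-2)/(2d-2)}\ln(2M)\ln(2M\Gamma/\epsilon)\big)$$

*rounds of calls to the oracles of the cones. Its output $x\in\Theta$ satisfies $f(x)\ge f^*-\epsilon$ and $\sum_j\operatorname{dist}(X_j(x),Q_j)\le\epsilon$.*

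**Proof.** After $E'$ is refined, both $L$ and $E'/\gamma$ are lower systems. By convexity so is $L^+$. The average $\bar E$ is two-sided, by convexity and persistence. Thus $L$ is always a lower system, and Lemma 4.1 applies at every step.

Let $L^0$ be the system at the start of a pass through the loop. The set $Z$ at the end of the pass lies in all the earlier ones. Summing (2.3) over $t$, we get on this set

$$\sum_{t=1}^TE^t(z)\le2\gamma\sqrt M\,L^0(z).$$

Consequently

$$\sqrt\delta\,\bar E(z)\le\frac{2\gamma\sqrt{\delta M}}{T}L^0(z)\le\frac12L^0(z).$$

Each pass therefore halves $\max_ZL$. Initially this maximum is at most $M\Gamma(\Gamma+\Lambda)$. By Lemma 3.1(b) it is at least $2\sqrt\epsilon$ while $Z\neq\emptyset$. So there are $O(\ln(2M\Gamma/\epsilon))$ passes.

By Lemma 3.3 a pass takes $O(T+\delta^{-(d-2)/2}\ln(2/\delta))$ rounds. With our choice of $\delta$, both $\sqrt{\delta M}$ and $\delta^{-(d-2)/2}$ equal $M^{(d-2)/(2d-2)}$. Lemma 3.1(c) completes the proof. ■

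Homogenizing the constraints of $(SCP)$ would give cones of dimension $d+1$. We save one dimension by slicing each constraint near the current point.

**Theorem 4.2** *Let $d\ge2$ be fixed. Under A1 and A2, a deterministic algorithm finds an $\epsilon$-optimal solution of $(SCP)$ in $O(m^{(d-2)/(2d-2)}\ln^5(2m/\epsilon))$ rounds.*

**Proof.** Put $\ell=\ln(2m/\epsilon)$. Replace $c_i(y)$ by $\min\{c_i(y),1-\|y\|_\infty\}$. This preserves A2 and the feasible set, and it confines $C_i=\{y:c_i(y)\ge-\epsilon/2\}$ to $[-3/2,3/2]^d$. Define the known concave function

$$F(y_1,\ldots,y_m)=\max_{x\in\Omega}\Big[c_0(x)-\frac6\epsilon\sum_i\|A_ix-y_i\|_1\Big].$$

It is $(6/\epsilon)$-Lipschitz in the $\ell_1$ norm. If $x^*$ is optimal and $y_i^*=A_ix^*$, then $F(y^*)\ge z^*$.

Suppose that $y\in C=\prod_iC_i$ and $F(y)\ge z^*-\epsilon$. The maximizer $x$ in $F(y)$ then has $c_0(x)\ge z^*-\epsilon$ and $\sum_i\|A_ix-y_i\|_1\le\epsilon/2$, so it is $\epsilon$-optimal.

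By F1 we find a first $y\in C$ in $O(\ell)$ rounds, and $z^*-F(y)=O(m/\epsilon)$. It suffices to show how to pass from any $y\in C$ to a point $y^+\in C$ with

$$z^*-F(y^+)\le\tfrac12(z^*-F(y))+\epsilon/4.\tag{4.2}$$

*The slices.* Let $\rho$ range over $2,1,1/2,\ldots$, down to the first value $\rho_{\min}\le\epsilon^2/(48dm)$. For each $i$ consider the $O(\ell)$ hyperplanes in $\mathbb R^d$ on which one coordinate equals that of $y_i$ plus or minus $\rho$. On the part of each hyperplane inside $[-2,2]^d$, maximize $c_i$ to within $\epsilon/8$. Keep the hyperplane if a value of at least $-3\epsilon/8$ is found. This takes $O(\ell^2)$ rounds. Every hyperplane on which $c_i$ reaches $-\epsilon/4$ is kept.

Index the kept hyperplanes of constraint $i$ by $j\in J_i$. Let $D_j\subset\mathbb R^{d-1}$ be the section of $C_i$, written in the remaining coordinates. It contains a ball of radius $\epsilon/8$ about a known point $w_j^0$. Put

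$$K_j=\{(\lambda,\lambda w):\lambda\ge0,\ w\in D_j\}.$$

Let $P_j$ be the cone over $[-2,2]^{d-1}$. Let $Q_j$ be the cone over the cube with center $w_j^0$ and half-side $\epsilon/(8\sqrt d)$. Then $p_j=(1,0)$ and $q_j=(32\sqrt d/\epsilon)(1,w_j^0)$ form a lower pair. One call to the oracle of $c_i$ answers a query to $K_j$. So A4 holds.

*The conic problem.* Let $B_j$ be the linear map that sends $(1,w)$ to the point of the $j$th hyperplane with remaining coordinates $w$. The variables are $X_j\in\mathbb R^d$, with first coordinates $\lambda_j$. Let

$$\Theta=\Big\{X:X_j\in P_j\text{ for all }j,\ \sum_{j\in J_i}\lambda_j\le1\text{ for all }i\Big\},$$

$$y_i(X)=y_i+\sum_{j\in J_i}(B_jX_j-\lambda_jy_i),\qquad f(X)=F(y(X)).$$

Here $P_j$ denotes the initial cone. This is a problem $(CP)$ with $M=O(m\ell)$ and $\Gamma=O(m/\epsilon)$, and $X=0$ is feasible. For feasible $X$, the point $y_i(X)$ ranges over the convex hull of $y_i$ and the kept sections. In particular $y(X)\in C$.

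*Its optimal value.* Put $\Delta_i=y_i^*-y_i$, so that $\|\Delta_i\|_\infty\le5/2$. Suppose $\|\Delta_i\|_\infty\ge\rho_{\min}$. Then for some $\theta\in(1/2,1]$ the point $y_i+\theta\Delta_i$ lies on one of our hyperplanes. By concavity $c_i\ge-\epsilon/4$ at this point, so the hyperplane was kept. Hence $y_i+\Delta_i/2$ is an attainable value of $y_i(X)$.

For the remaining $i$ we use $y_i$ in place of $y_i+\Delta_i/2$. This changes $F$ by at most $\epsilon/8$ in total. By concavity of $F$,

$$f^*\ge\tfrac12(F(y)+z^*)-\epsilon/8.$$

*Its solution.* Apply Theorem 4.1 with accuracy $\epsilon'$. Project each $X_j$ of the output on $Q_j$ and divide by $1+\epsilon'$. The resulting $\hat X$ is feasible, and $f(\hat X)\ge f^*-O(m\epsilon'/\epsilon)$. If $\epsilon'$ is a small constant times $\epsilon^2/m$, then $y^+=y(\hat X)$ satisfies (4.2).

Each constraint owns $O(\ell)$ cones, so one round for $(CP)$ costs $O(\ell)$ rounds for $(SCP)$. We need $O(\ell)$ steps (4.2). The total is $O\big((m\ell)^{(d-2)/(2d-2)}\ell^4\big)$, which is within the stated bound. ■

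**Remark.** An iteration in [13] evaluates all constraints at one common point. Suppose that the $A_i$ select coordinates and that each variable occurs in at most $\Delta$ nonlinear constraints. As in [5], the constraints can be split into $d(\Delta-1)+1$ classes, with no shared variables within a class. One round is then simulated by that many evaluations of the whole system, at points that need not lie in $\Omega$.

## 5. A Lower Bound

Fix $d\ge3$. The notation of this section is independent of that of Sections 2–4.

### 5.1 Storing Bits in a Constraint

The following constraint stores $N$ bits and releases one per oracle call.

**Lemma 5.1** *For every $N\ge1$ there are a number $\kappa=O(N^{2/(d-2)})$, $\kappa\ge1$, and vectors $Y(\ell,\beta)\in[-1,1]^d$, for $1\le\ell\le N$ and $\beta\in\{0,1\}$, with the following property. For each $w\in\{0,1\}^N$ there is a function $c_w$ satisfying A2 such that:*

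*(a) $c_w(0)=0$, and $c_w(Y(\ell,w_\ell))\ge0$ for all $\ell$.*

*(b) If $\lambda\ge0$ and $c_w\big(\sum\lambda(\ell,\beta)Y(\ell,\beta)\big)\ge-\epsilon$, then for every $\ell$*

$$\lambda(\ell,1-w_\ell)\le\kappa\sum_{\ell'\ne\ell}\sum_\beta\lambda(\ell',\beta)+\kappa^2\epsilon.$$

*(c) There is an oracle for $c_w$ whose answer at $y$ depends on at most one bit $w_\ell$, where $\ell$ is determined by $y$.*

**Proof.** Let $n_0=\lceil N^{1/(d-2)}\rceil$ and $\kappa=5+64dn_0^2$. In the grid $\{0,4,\ldots,8n_0\}^{d-2}$ choose points $o_1,\ldots,o_N$ all of whose coordinates are $4$ modulo $8$. Call the other grid points *fixed*. Put

$$v(\ell,\beta)=o_\ell+(-1)^\beta e_1,\qquad Y(\ell,\beta)=\kappa^{-1}(1,v,\|v\|^2)\quad\text{with }v=v(\ell,\beta).$$

For $u\in\mathbb R^{d-2}$ and $y=(y_0,y_1,y_2)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ let

$$S_u(y)=y_0(\|u\|^2-4)-2\langle u,y_1\rangle+y_2.$$

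Then $S_u(1,v,\|v\|^2)=\|v-u\|^2-4$, and the coefficient vector of $S_u$ has norm at most $\|u\|^2+5$. Define $c_w=\kappa^{-1}\min_uS_u$, where $u$ ranges over the fixed points and the $N$ points $v(\ell,1-w_\ell)$. This function is concave and 1-Lipschitz.

Each $v(\ell,w_\ell)$ is at distance at least $2$ from every such $u$, which gives (a).

For (b), take $u=v(\ell,1-w_\ell)$. The hypothesis gives

$$\sum_{\ell',\beta}\lambda(\ell',\beta)\big(\|v(\ell',\beta)-u\|^2-4\big)\ge-\kappa^2\epsilon.$$

The coefficient in parentheses is $-4$ at $(\ell,1-w_\ell)$, is $0$ at $(\ell,w_\ell)$, and is at most $\kappa$ elsewhere.

For (c), suppose first that $y_0\le0$. Then $S_u(y)$ is concave in $u$. Its minimum is attained at a corner of the grid, which is a fixed point.

If $y_0>0$, the minimizers are the points $u$ nearest to $\xi=y_1/y_0$. Suppose that $o_\ell\pm e_1$ is one of them, and put $\zeta=\xi-o_\ell$. Comparison with the fixed points $o_\ell\pm4e_a$ gives $8\|\zeta\|_\infty\le15+2\|\zeta\|_\infty$. Hence $\|\xi-o_\ell\|_\infty\le5/2$, which holds for at most one $\ell$. Only this $\ell$ and the fixed points enter the minimum, and the oracle breaks ties by a fixed rule. ■

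### 5.2 The Hard Programs

The program encodes a chain of $T$ states. Each state points to the bits that spell the next one. By Lemma 5.1(b), a mixture of chains can misread a bit only if a wrong chain visits the same constraint. We arrange the constraints in a hierarchy so that such visits cannot sustain an error.

**Parameters.** Fix an integer $H\ge1$. Constants may now depend on $d$ and $H$. Let $B$ be a sufficiently large power of two, and put

$$T=B^H,\quad N=B^{H+1},\quad \nu=4H+7,\quad r_0=\nu(H+2),\quad r=r_0(2H+6).$$

Take $\kappa$ from Lemma 5.1. Let $q$ be the least power of two with $q\ge\kappa B^3$. Since $\kappa=O(N^2)$, we have $q\le B^{2H+6}$.

A *state* is a polynomial over $\mathbb F_q$ of degree less than $r_0$. The set $\Sigma$ of states has $2^b\le B^r$ elements, where $b=O(\ln B)$. Let $k$ be the largest multiple of $\nu b$ that is at most $q/(H+2)$. Then $k\ge q/(2H+4)$.

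**Addresses.** Give each of $k$ *slots* $j$ its own $H+2$ points of $\mathbb F_q$. Let $h_j(\sigma)\in\mathbb F_q$ be the value of the state $\sigma$ at the first point. Form $\ell_j(\sigma)\in\{1,\ldots,N\}$ by taking $\log_2B$ bits from its value at each of the other $H+1$ points. Interpolation gives two properties.

**P1** Two different states have the same $h_j$ for at most $r$ slots.

**P2** For uniform $\sigma$ and any $\nu$ slots, the pairs $(h_j(\sigma),\ell_j(\sigma))$ are independent and uniform.

Next identify the states with distinct polynomials of degree less than $r$ over $\mathbb F_B$. Let $\varphi_0(\sigma),\ldots,\varphi_{B-1}(\sigma)$ be the values of this polynomial.

**P3** Two different states have the same $\varphi_c$ for at most $r$ indices $c$.

**Scenarios.** Partition the slots into *tuples* of size $\nu$. Assign $k/(\nu b)$ tuples to each of the $b$ bits of a state. Fix a state $\sigma_0$. A *scenario* $\omega$ consists of states $\sigma_1,\ldots,\sigma_T$ and words $W_0,\ldots,W_{T-1}\in\{0,1\}^k$. We require the parity of $W_t$ on each tuple to equal the assigned bit of $\sigma_{t+1}$.

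For a *stage* $t\in\{0,\ldots,T-1\}$ write $t=\sum_{i=1}^Ht_iB^{i-1}$ in base $B$, and let $a_i(t)=B^i\lfloor t/B^i\rfloor$. The *group* of the scenario at stage $t$ is

$$g_t=\big(\varphi_{t_1}(\sigma_{a_1(t)}),\ldots,\varphi_{t_H}(\sigma_{a_H(t)})\big)\in\mathbb F_B^H.$$

It depends only on $\sigma_0,\ldots,\sigma_t$.

**The program.** There is one constraint, with its own $d$ variables, for each index $(t,g,j,h)$. Here $t$ is a stage, $g\in\mathbb F_B^H$, $j$ is a slot and $h\in\mathbb F_q$. The number of constraints is

$$m_0=T^2kq.$$

For a scenario $\omega$, let $x(\omega)$ have the component $Y(\ell_j(\sigma_t),W_{t,j})$ at index $(t,g_t,j,h_j(\sigma_t))$, for every $t$ and $j$. All its other components are zero. Let $\Omega$ be the convex hull of the points $x(\omega)$, and let $c_0=0$.

Draw a scenario $\omega^*$ uniformly at random, and mark its data with a star. Each constraint is a function $c_w$ with its own table $w$. At index $(t,g_t^*,j,h_j(\sigma_t^*))$ we set bit number $\ell_j(\sigma_t^*)$ equal to $W^*_{t,j}$. These are the *planted* bits. All other bits are independent and fair. By Lemma 5.1(a), $x(\omega^*)$ is feasible.

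### 5.3 Analysis of the Hard Programs

Compare a scenario with $\omega^*$, and consider a stage $t$ with $g_t=g_t^*$. We call it a *collision* if $\sigma_t\ne\sigma_t^*$. We call it a *split* if $\sigma_t=\sigma_t^*$ and $\sigma_{t+1}\ne\sigma_{t+1}^*$.

**Lemma 5.2** *A scenario with $s$ splits has at most $BHr^Hs$ collisions.*

**Proof.** For $0\le i\le H$, an interval of *level* $i$ is a set of stages $\{aB^i,\ldots,(a+1)B^i-1\}$. For $i\ge1$ it has $B$ children of level $i-1$. Components $i+1,\ldots,H$ of the group are constant on an interval of level $i$. Call the interval *matched* if these components agree with those of $\omega^*$.

Let $n_i$ count the matched intervals of level $i$ whose first state differs from that of $\omega^*$. Then $n_H=0$, and $n_0$ is the number of collisions. An interval counted in $n_{i-1}$ has a matched parent. There are two kinds of such parents.

If the first state of the parent is wrong, then the parent is counted in $n_i$. By P3 at most $r$ of its children are matched.

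If the first state of the parent is right, let $t+1$ be the first stage of the parent with a wrong state. Components $1,\ldots,i$ of $g_t$ depend only on states of the parent up to stage $t$, so they agree with those of $g_t^*$. The other components agree because the parent is matched. Thus $t$ is a split inside the parent. The parents are disjoint, so at most $s$ of them are of this kind.

We conclude that $n_{i-1}\le rn_i+Bs$, and the lemma follows by induction. ■

**Lemma 5.3** *Let $x=\sum_\omega\mu(\omega)x(\omega)$ for a probability distribution $\mu$ on scenarios. If $x$ violates no constraint by more than $\epsilon=1/m_0$, then $\mu(\sigma_T=\sigma_T^*)>1/2$.*

**Proof.** Apply Lemma 5.1(b) at index $(t,g_t^*,j,h_j(\sigma_t^*))$ with $\ell=\ell_j(\sigma_t^*)$. A scenario that contributes to this index with a different $\ell$ has a collision at $t$. Hence

$$\mu\big(\text{split at }t,\ W_{t,j}\ne W^*_{t,j}\big)\le\kappa\,\mu\big(\text{collision at }t,\ h_j(\sigma_t)=h_j(\sigma^*_t)\big)+\kappa^2\epsilon.$$

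At a split, some bit of $\sigma_{t+1}$ is wrong. So $W_t$ differs from $W_t^*$ in at least $k/(\nu b)$ slots. At a collision, P1 allows at most $r$ slots on the right side.

Let $\bar s$ be the mean number of splits under $\mu$. Summing over $j$ and $t$ and using Lemma 5.2, we get

$$\frac{k}{\nu b}\,\bar s\le\kappa r\cdot BHr^H\,\bar s+Tk\kappa^2\epsilon.$$

Since $k\ge\kappa B^3/(2H+4)$ and $b=O(\ln B)$, the coefficient of $\bar s$ on the right is at most half of that on the left. Also $m_0\ge T^2\kappa^2B^6/(2H+4)$. Therefore

$$\bar s\le2\nu b\,T\kappa^2/m_0<1/2.$$

A scenario with $\sigma_T\neq\sigma_T^*$ has a split just before its first wrong state. This proves the lemma. ■

**Lemma 5.4** *A deterministic algorithm that uses at most $T-1$ rounds names $\sigma_T^*$ with probability at most $2/B$.*

**Proof.** By Lemma 5.1(c), we may let the algorithm read one bit of each table per round.

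First draw the states $\sigma_t^*$. Then generate the bits as they are first read, taking the readings of a round in a fixed order. Each bit is a fair coin, with one exception. If it is the last unread planted bit of a tuple, it is set to give the correct parity. This procedure reproduces the distribution of the tables.

Call a reading at stage $t$ *early* if it occurs in one of the rounds $1,\ldots,t$. Consider a modified experiment, run with the same coins, in which the exception is not applied to early readings. The two experiments coincide unless an early reading completes a planted tuple.

In round $s$ of the modified experiment, the exception is applied only at stages $t<s$. At stage $t$ it involves only $\sigma_0,\sigma^*_1,\ldots,\sigma^*_{t+1}$. By induction, the answers in the first $s$ rounds are functions of the coins and of the states up to $\sigma_s^*$. This has two consequences. The output is independent of $\sigma_T^*$. For $t\ge1$, the positions read in rounds $1,\ldots,t$ are independent of $\sigma_t^*$.

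In each table these positions make up at most a fraction $T/N=1/B$. Fix a stage $t\ge1$, a group $g$ and a tuple. By P2, the probability that bit $\ell_j(\sigma_t^*)$ of table $(t,g,j,h_j(\sigma_t^*))$ is read early for all $\nu$ slots $j$ of the tuple is at most $B^{-\nu}$. Stage $0$ has no early readings. A union bound over stages, groups and tuples shows that the experiments differ with probability at most

$$T^2kB^{-\nu}\le B^{2H+(2H+6)-(4H+7)}=1/B.$$

In the modified experiment the output is correct with probability $1/|\Sigma|\le1/B$. ■

**Theorem 5.1** *Fix $d\ge3$ and $\eta>0$, and let $m$ be sufficiently large. Consider any randomized algorithm that uses at most $m^{(d-2)/(2d)-\eta}$ rounds. There is a program $(SCP)$ with oracles satisfying A1 and A2 on which it finds a $(1/m)$-optimal solution with probability less than $1/3$. The polytope of this program is described by $m^{O(1)}$ variables and linear constraints, where the exponent depends on $d$ and $\eta$.*

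**Proof.** By Lemma 5.3, a $(1/m_0)$-optimal point determines $\sigma_T^*$ with no further oracle calls: write the point as a mixture of scenarios and take the majority value of $\sigma_T$. By Lemma 5.4, an algorithm with at most $T-1$ rounds finds such a point with probability at most $2/B$, for each value of its own random choices. Averaging gives one program on which its success probability is at most $2/B<1/3$.

Next we count the constraints:

$$m_0\le T^2q^2=O(T^2\kappa^2B^6)=O\big(N^{2d/(d-2)}B^4\big)=O\big(B^{(H+3)\,2d/(d-2)}\big).$$

Given $m$, take the largest power of two $B$ with $m_0\le m$, and add $m-m_0$ trivial constraints. Then $T=B^H$ is at least a constant times

$$m^{\frac{d-2}{2d}\cdot\frac H{H+3}}.$$

Choose $H$ large in terms of $\eta$. Then $T-1\ge m^{(d-2)/(2d)-\eta}$ for large $m$.

It remains to describe $\Omega$ compactly. Form a layered network whose nodes in layer $t$ are the possible values of $(\sigma_{a_1(t)},\ldots,\sigma_{a_H(t)},\sigma_t)$. Its arcs are labelled by $\sigma_{t+1}$, and the arcs of the last stage end in a sink. Send one unit of flow through the network. For each arc and each tuple, divide the flow of the arc among the $2^{\nu-1}$ patterns of the correct parity.

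Every mixture of scenarios gives such a flow. Conversely, decompose a flow into paths and choose the patterns independently in the given proportions. This gives a mixture of scenarios with that flow. The point $x$ is a linear function of the flow variables, and there are $O(T|\Sigma|^{H+2}k)=m^{O(1)}$ of them. We take the flow polytope as $\Omega$, and the components of this linear function as the maps $A_i$. ■

Theorems 4.2 and 5.1 together give (1.1).

## 6. Conclusions

For constraints that depend on $d\ge2$ affine forms, the exponent of $m$ in the number of subgradient rounds is $1/2-\Theta(1/d)$. It is zero for $d=2$ and positive for every $d\ge3$. The upper bound needs no curvature assumption, no interior feasible point and no barrier function.

Three questions remain. The two exponents in (1.1) differ for $d\ge3$, and we have not determined $\alpha_d$ exactly there. Our hard programs have polynomially many linear constraints, and we do not know whether the same lower bound holds with only $O(m)$ of them. Finally, between oracle calls the algorithm solves convex programs with explicit data. We have not analyzed their bit complexity, or the growth of our constants with $d$.

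## Bibliography

[1] S. Assadi, N. Karpov and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617 (2019).

[2] T. Bonnesen and W. Fenchel, *Theorie der konvexen Körper* (Springer, Berlin, 1934).

[3] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655 (2019).

[4] S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints," *SIAM Journal on Optimization* 26 (2016) 856–889.

[5] A. R. Curtis, M. J. D. Powell and J. K. Reid, "On the estimation of sparse Jacobian matrices," *Journal of the Institute of Mathematics and its Applications* 13 (1974) 117–119.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811 (2022).

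[7] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory* 10 (1974) 227–236.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146 (2024).

[9] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990) 843–862.

[10] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[11] F. John, "Extremum problems with inequalities as subsidiary conditions," in: *Studies and Essays Presented to R. Courant* (Interscience, New York, 1948) pp. 187–204.

[12] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, "New variants of bundle methods," *Mathematical Programming* 69 (1995) 111–147.

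[13] S. Mehrotra and M. G. Ozevin, "Analysis of a path following method for nonsmooth convex programs," manuscript, Northwestern University (2002).

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity* 10 (1994) 451–463.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[16] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing* 22 (1993) 211–219.

[18] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

[19] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics* 8 (1958) 171–176.
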